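\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\journal{arXiv}

\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\setN}{\mathbb{N}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bh}{\boldsymbol{\hat{\theta}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bl}{\boldsymbol{\ell}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\begin{document}
\begin{frontmatter}
\title{An elementary proof of the consistency taxonomy for discrete estimation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Brand and Hendrey proved that a discrete estimation problem has a consistent
estimator exactly when it has a consistent posterior, and that Maximum A
Posteriori is then strongly consistent. We derive this, and the equivalent
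condition on likelihood ratios, from one inequality whose proof is a sum over
disjoint events. The argument uses no martingale convergence, no subsequences
and no conditioning on an infinite sample. We also recover the rest of their
four-level hierarchy with simpler examples. In particular, Strict Minimum
Message Length fails on a problem built from the last success in a sequence of
independent coin tosses.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{Sec:Intro}

The principle that Bayesian inference is consistent whenever some estimator is,
apart from a prior null set, goes back to Doob \cite{Doob}; see
\cite{Freedman} for this reading, \cite{Miller} for a detailed treatment, and
\cite[Proposition 7.4]{CR} for observations that are not identically
distributed. The usual proof extracts an almost surely convergent subsequence
of estimates, deduces that the parameter is a function of the infinite sample,
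and returns to finite samples by the martingale convergence theorem. Kleijn
\cite[Lemma 2.2 and Theorem 2.4]{Kleijn} instead bounds expected posterior mass
by the error of a test at the same sample size, which yields convergence in
probability. For countable model classes, Hutter \cite{Hutter} analyses Maximum
A Posteriori (MAP) by reducing to a finite class and applying martingale
convergence there.

Brand and Hendrey \cite{BH} sort estimation methods for discrete problems into
four levels. Level zero requires consistency on every problem, level one on
every problem with \emph{convergent likelihood ratios}, and level two on every
problem with \emph{distinctive likelihoods}. A method is placed at the first
level whose requirement it meets, and otherwise at level three. Their main
theorem \cite[Theorem 3.11]{BH} is the equivalence of posterior consistency,
the existence of a consistent estimator and the existence of a strongly
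consistent one. Its proof uses L\'evy's upward theorem repeatedly, two nested
subsequences, and a consistency result for a general family of loss functions.

Here we avoid the passage to the infinite sample and back. Each hypothesis
directly supplies a guess, made from finitely many observations, that is exactly
right with high probability. Such a guess is unlikely ever to lose the support
of the posterior, and this already gives almost sure convergence. We prove the
following, which covers the main theorem and all four results announced in the
introduction of \cite{BH}.
\begin{enumerate}
\item The three conditions above are equivalent to each other and to
convergent likelihood ratios (Theorem~\ref{T:main}). Level zero is empty.
\item MAP and some frequentist methods are at level one
(Corollary~\ref{C:levels}), while Maximum Likelihood (ML) is not
(Theorem~\ref{T:ML}).
\item Approximate ML is at level two, and so is ML wherever it exists
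(Theorem~\ref{T:AML}).
\item Strict Minimum Message Length (SMML) is at level three
(Theorem~\ref{T:SMML}).
\end{enumerate}

These results are due to \cite{BH}; our contribution is the shorter route and
the examples. The tools are classical. Lemma~\ref{L:guess} is the first-crossing
argument behind the maximal inequality of Ville \cite{Ville} and Doob, and can
be seen as a time-uniform counterpart of Kleijn's bound. Combined with
approximation by cylinder sets, that argument is a standard way to prove
L\'evy's zero--one law \cite[Section 49]{Halmos}; in our setting neither the
approximation nor the law is needed. Discarding a set of parameters of small
prior mass also appears in \cite[Section 5]{Hutter}. Theorem~\ref{T:AML} and
Lemma~\ref{L:zero} follow the arguments of \cite{BH} in condensed form, and are
proved here so that nothing is assumed from that paper.

Section~\ref{Sec:Def} fixes the setting. Section~\ref{Sec:Prop} proves the main
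theorem and settles levels zero and one. Sections~\ref{Sec:Like}
and~\ref{Sec:SMML} treat levels two and three.

\section{Definitions}\label{Sec:Def}

The notions below are those of \cite{BH}, in lighter notation.

\subsection{Estimation Problems}

\begin{defi}
An \emph{estimation problem} is a pair of random variables $(\bt,\bx)$ with
values in $\Theta$ and $\prod_{i\ge1}X_i$, where $\Theta$ and the $X_i$ are
countable subsets of Euclidean spaces. The \emph{prior}
$\Pi(\theta)=\prob(\bt=\theta)$ is positive on $\Theta$, and the laws
$P_\theta$ of $\bx$ given $\bt=\theta$ are distinct.
\end{defi}

The observations may be arbitrarily dependent. For a \emph{word}
$w\in X_{1:n}=X_1\times\dots\times X_n$, write
\[
P_\theta(w)=\prob(\bx_{1:n}=w\mid\bt=\theta),\qquad M(w)=\prob(\bx_{1:n}=w).
\]
Words with $M(w)=0$ almost surely never occur, and we disregard them. The
\emph{posterior} and the \emph{relative likelihood} after $n$ observations are
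\[
\Pi_n(\theta)=\frac{\Pi(\theta)P_\theta(\bx_{1:n})}{M(\bx_{1:n})},\qquad
\lambda_n(\theta)=\frac{P_\theta(\bx_{1:n})}{\sup_{\theta'}P_{\theta'}(\bx_{1:n})}.
\]
Thus $\Pi_n(\bt)$ is the posterior probability of the true value. Since $\Theta$
is countable and $\Pi$ is positive, an event is almost sure if and only if it is
almost sure given $\bt=\theta$ for each $\theta$.

\subsection{Estimators}

\begin{defi}
An \emph{estimator} is a sequence of maps $\hat\theta_n:X_{1:n}\to\Theta$, and
we put $\bh_n=\hat\theta_n(\bx_{1:n})$. It is a \emph{MAP estimator} if, for all
large $n$ and all $w\in X_{1:n}$, the value $\hat\theta_n(w)$ maximises
$\Pi(\theta)P_\theta(w)$. An \emph{ML estimator} is defined likewise with
$P_\theta(w)$. An \emph{approximate ML estimator} is one with
$\lambda_n(\bh_n)\to1$ almost surely.
\end{defi}

MAP estimators always exist, because a summable family of non-negative numbers
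has a largest member. So do approximate ML estimators: choose a value whose
likelihood is at least $1-1/n$ times the supremum. ML estimators need not exist,
but each is an approximate ML estimator.

\subsection{Consistency}

\begin{defi}
An estimator is \emph{consistent} if $\prob(\bh_n\in U\mid\bt=\theta)\to1$ for
each $\theta\in\Theta$ and each neighbourhood $U$ of $\theta$. It is
\emph{strongly consistent} if $\bh_n\to\bt$ almost surely. A class of estimators
is (strongly) consistent on a problem if it has a member for that problem and
all such members are (strongly) consistent.
\end{defi}

\section{Proper Consistency}\label{Sec:Prop}

A class of estimators is \emph{properly consistent} if it is consistent on every
problem that admits a consistent estimator. This section identifies those
problems, and shows that MAP is properly consistent while ML is not.

\subsection{Posterior Consistency}

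\begin{defi}
A problem has a \emph{consistent posterior} if, for each $\theta$ and each
neighbourhood $U$ of $\theta$, we have $\Pi_n(U)\to1$ almost surely given
$\bt=\theta$. It has \emph{convergent likelihood ratios} if, for all
$\theta'\ne\theta$, we have $P_{\theta'}(\bx_{1:n})/P_\theta(\bx_{1:n})\to0$
almost surely given $\bt=\theta$.
\end{defi}

The error of a single guess controls the posterior at all later times.

\begin{lemma}\label{L:guess}
Let $\bg$ be a $\Theta$-valued function of $\bx_{1:m}$, and let
$0<\epsilon<1$. Then
\[
\epsilon\,\prob\bigl(\Pi_n(\bt)\le1-\epsilon\text{ for some }n\ge m\bigr)
\le\prob(\bg\ne\bt).
\]
\end{lemma}

\begin{proof}
Let $B$ be the event that $\Pi_n(\bg)\le1-\epsilon$ for some $n\ge m$. Partition
$B$ according to the word $w=\bx_{1:n}$ seen at the first such $n$. Whether $n$
is the first such time can be read from $w$, so each part is a whole event
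$\{\bx_{1:n}=w\}$. Given this event, $\bg$ is constant and is wrong with
probability $1-\Pi_n(\bg)\ge\epsilon$. Summing over the parts gives
$\epsilon\,\prob(B)\le\prob(B,\ \bg\ne\bt)$.

Outside $B$, the event in the statement can occur only if $\bg\ne\bt$. The
left-hand side is therefore at most
$\epsilon\,\prob(B)+\prob(B^c,\ \bg\ne\bt)\le\prob(\bg\ne\bt)$.
\end{proof}

We can now prove the main theorem. The statement below combines Theorem 3.11,
Corollary 3.10.1 and Lemmas 3.3 and 3.14 of \cite{BH}.

\begin{thm}\label{T:main}
The following properties of an estimation problem are equivalent.
\begin{enumerate}
\item[(a)] It has a consistent posterior.
\item[(b)] It has a consistent estimator.
\item[(c)] It has a strongly consistent estimator.
\item[(d)] It has convergent likelihood ratios.
\item[(e)] $\Pi_n(\bt)\to1$ almost surely.
\end{enumerate}
When they hold, every MAP estimator almost surely equals $\bt$ for all large $n$.
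\end{thm}

\begin{proof}
Assume (e). Then (a) holds because $\Pi_n(U)\ge\Pi_n(\theta)$ for $\theta\in U$,
and (d) holds because the likelihood ratio is a constant multiple of
$\Pi_n(\theta')/\Pi_n(\theta)$. Once $\Pi_n(\bt)>1/2$, the only maximiser of the
posterior is $\bt$. This proves the claim about MAP and hence (c), which implies
(b).

It remains to derive (e) from each of (a), (b) and (d). Fix a finite non-empty
set $F\subseteq\Theta$ and pairwise disjoint neighbourhoods $U_\theta$ of its
points. Let $\bg_m$ be the $\theta\in F$ that maximises, in the three cases
respectively,
\[
\Pi_m(U_\theta),\qquad \mathbf{1}\{\bh_m\in U_\theta\},\qquad P_\theta(\bx_{1:m}),
\]
with ties broken in a fixed order. In each case the hypothesis shows that, given
$\bt=\theta\in F$, the unique maximiser is $\theta$ with probability tending to
$1$. Hence $\limsup_m\prob(\bg_m\ne\bt)\le\Pi(\Theta\setminus F)$. Applying
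Lemma~\ref{L:guess} to $\bg_m$ and letting $m\to\infty$, we get
\[
\epsilon\,\prob\bigl(\Pi_n(\bt)\le1-\epsilon\text{ for infinitely many }n\bigr)
\le\Pi(\Theta\setminus F).
\]
The right-hand side can be made arbitrarily small by enlarging $F$, so the
left-hand side is $0$. Taking $\epsilon=1/2,1/3,\ldots$ gives (e).
\end{proof}

\begin{cor}\label{C:levels}
No class of estimators is consistent on all problems. MAP is properly
consistent, and so is a frequentist class, that is, one defined without
reference to the problem's prior.
\end{cor}

\begin{proof}
Let $\Theta=\{1,2,\ldots\}$, with any positive prior. Given $\bt=\theta$, let
$\bx_1$ be Bernoulli with parameter $2^{-\theta}$, and let all later
observations be $0$. The likelihood ratios are positive and constant in $n$, so
(d) fails, and with it (b).

The claim for MAP is part of Theorem~\ref{T:main}. For the last claim, fix a
positive reference prior for each $\Theta$, as in \cite{BH}, and take the MAP
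estimators for that prior. Consistency of an estimator does not involve the
prior, so this class is properly consistent too.
\end{proof}

The only topological fact used in Theorem~\ref{T:main} is the existence of the
disjoint sets $U_\theta$, so it holds for every countable Hausdorff space
$\Theta$. An aside in \cite[Section 2.1]{BH} suggests that any first countable
$T_1$ space would do, but this needs correcting. If the example just given
carries the cofinite topology, which is first countable and $T_1$, then
$\hat\theta_n=n$ converges to every point and so is strongly consistent. Yet the
posterior probability of $\Theta\setminus\{2\}$, a neighbourhood of $1$, is
constant in $n$ and less than $1$.

\subsection{Frequentist Proper Consistency}

The frequentist class of Corollary~\ref{C:levels} weights the likelihoods by a
summable sequence. Without the weights, one coin toss is enough to destroy
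consistency.

\begin{thm}\label{T:ML}
There is a problem with convergent likelihood ratios on which ML estimators
exist, but no ML or approximate ML estimator is consistent.
\end{thm}

\begin{proof}
Let $\Theta=\{0,1,2,\ldots\}$, with any positive prior, and let $X_i=\{0,1\}$.
Given $\bt=k\ge1$, the sequence $\bx$ has a single $1$, in position $k+1$. Given
$\bt=0$, the bit $\bx_1$ is a fair coin toss and all other bits are $0$.

The estimator that answers $0$ until it sees a $1$ in some position $k+1\ge2$,
and $k$ from then on, is strongly consistent. By Theorem~\ref{T:main} the
likelihood ratios converge. ML estimators exist because every likelihood is
$0$, $1/2$ or $1$.

Given $\bt=0$, the sequence is all zeros with probability $1/2$. On this
sequence $\lambda_n(0)=1/2$ for all $n$, since $P_0(0^n)=1/2$ and $P_n(0^n)=1$.
Every approximate ML estimator therefore has $\hat\theta_n(0^n)\ge1$ for all
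large $n$, and is inconsistent.
\end{proof}

\section{Likelihood Consistency}\label{Sec:Like}

Level two concerns the problems in which values far from the truth eventually
stay a fixed factor behind in likelihood.

\begin{defi}
A problem has \emph{distinctive likelihoods} if, for each $\theta$ and each
neighbourhood $U$ of $\theta$, almost surely given $\bt=\theta$,
\begin{equation}\label{eq:DL}
\limsup_{n\to\infty}\ \sup_{\theta'\notin U}\lambda_n(\theta')<1,
\end{equation}
where an empty supremum is $0$.
\end{defi}

In \cite{BH} the condition is written $\limsup a_n/b_n<1$, where $a_n$ and $b_n$
are the suprema of the likelihood outside and inside $U$. The two forms agree,
since the supremum in \eqref{eq:DL} is $\min(1,a_n/b_n)$.

\begin{thm}\label{T:AML}
Having distinctive likelihoods is necessary and sufficient for every approximate
ML estimator to be strongly consistent. In particular, on such a problem every
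ML estimator is strongly consistent and the likelihood ratios converge.
\end{thm}

\begin{proof}
If \eqref{eq:DL} holds and $\lambda_n(\bh_n)\to1$, then $\bh_n\in U$ for all
large $n$. Applying this to the balls of radius $1/j$ about $\theta$,
$j\in\setN$, proves sufficiency. The last sentence follows, using
Theorem~\ref{T:main} and the existence of approximate ML estimators.

For necessity, suppose that \eqref{eq:DL} fails with positive probability for
some $\theta$ and $U$. Take an approximate ML estimator and overwrite some of its
answers. Make the $j$th overwrite at the first time $n$, later than all previous
overwrites, at which some $\theta'\notin U$ has $\lambda_n(\theta')>1-1/j$, and
answer with such a $\theta'$. The new answer at time $n$ depends only on
$\bx_{1:n}$, and its relative likelihood still tends to $1$ almost surely.
Wherever \eqref{eq:DL} fails there are infinitely many overwrites, so the
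estimates do not converge to $\theta$.
\end{proof}

\section{Strict Minimum Message Length}\label{Sec:SMML}

SMML \cite{Wallace} minimises the expected length of a message that states an
estimate and then encodes the data using it. It is inconsistent for the
continuous Neyman--Scott problem \cite{Brand}, and Brand and Hendrey showed that
it can fail even on discrete problems with distinctive likelihoods. Their
example is defined recursively, with each model imitating a posterior mixture of
earlier ones. We obtain the same imitation from independence alone.

\begin{defi}
For $g:X_{1:n}\to\Theta$, let $q(k)=\prob(g(\bx_{1:n})=k)$. The \emph{excess
expected message length} of $g$ is
\[
I_2(g)=-\sum_k q(k)\log q(k)+\sum_{w\in X_{1:n}}M(w)\log\frac{M(w)}{P_{g(w)}(w)},
\]
with natural logarithms and $0\log0=0$. An \emph{SMML estimator} is one in which
each $\hat\theta_n$ minimises $I_2$.
\end{defi}

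\begin{lemma}\label{L:zero}
Suppose that $X_{1:n}$ is finite and $M$ is positive on it. Then $I_2(g)\ge0$. If
$I_2(g)=0$ and $k$ is a value of $g$, then on $X_{1:n}$ the distribution $P_k$ is
$M$ conditioned on $\{w:g(w)=k\}$.
\end{lemma}

\begin{proof}
Put $Q(w)=q(g(w))P_{g(w)}(w)$, so that $\sum_wQ(w)\le\sum_kq(k)=1$. If $Q$
vanishes somewhere then $I_2(g)=\infty$. Otherwise, as $\log t\ge1-1/t$ with
equality only at $t=1$,
\[
I_2(g)=\sum_wM(w)\log\frac{M(w)}{Q(w)}\ge\sum_w\bigl(M(w)-Q(w)\bigr)\ge0,
\]
and $I_2(g)=0$ forces $Q=M$. In that case $P_k(w)=M(w)/q(k)$ whenever $g(w)=k$.
These values sum to $1$, so $P_k$ vanishes on the other words.
\end{proof}

\begin{thm}\label{T:SMML}
There is a problem with distinctive likelihoods on which SMML estimators exist
and all are inconsistent. Indeed, for every $n\ge2$ the SMML estimate is greater
than $n$, whatever the data.
\end{thm}

\begin{proof}
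Let $\bx_1,\bx_2,\ldots$ be independent bits with $\prob(\bx_i=1)=2^{-i}$. Let
$\bl$ be the position of the last $1$, or $0$ if no $1$ occurs. A $1$ occurs
after position $n$ with probability at most $2^{-n}$, so $\bl$ is almost surely
well defined. Set
\[
\bt=\begin{cases}\bl&\text{if $\bl$ is even,}\\0&\text{if $\bl$ is odd,}\end{cases}
\qquad\Theta=\{0,2,4,\ldots\}.
\]
The prior is positive, since $\prob(\bl=j)\ge2^{-j}(1-2^{-j})$ for $j\ge1$. The
laws $P_\theta$ are distinct, since $\bt$ is a function of $\bx$.

For a word $w$ of length $n$, let $t(w)$ be the value of $\bt$ on the sequence
$w000\cdots$. The events $\{\bt=k,\ \bl>n\}$ and $\{\bl\le n\}$ depend only on
the bits after the $n$th, and on the second of them $\bt=t(\bx_{1:n})$. By
independence, for every $k\in\Theta$,
\begin{equation}\label{eq:ratio}
\frac{P_k(w)}{M(w)}=\frac{\prob(\bt=k\mid\bx_{1:n}=w)}{\Pi(k)}
=\prob(\bl>n\mid\bt=k)+\mathbf{1}\{k=t(w)\}\,\frac{\prob(\bl\le n)}{\Pi(k)}.
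\end{equation}

We first check that the likelihoods are distinctive. For $n\ge\bl$ we have
$t(\bx_{1:n})=\bt$. At $w=\bx_{1:n}$, the ratio \eqref{eq:ratio} is then at most
$1$ for every $k\ne\bt$, and at least $(1-2^{-n})/\Pi(\bt)$ for $k=\bt$. Hence,
almost surely,
\[
\limsup_{n\to\infty}\ \sup_{k\ne\bt}\lambda_n(k)\le\Pi(\bt)<1.
\]

We now find the SMML estimates. If $k>n$ then \eqref{eq:ratio} equals $1$ for
all $w$, so the constant map with value $k$ has $I_2=0$. By Lemma~\ref{L:zero},
SMML estimators exist and every minimiser $g$ has $I_2(g)=0$.

Let $g$ be a minimiser for some $n\ge2$, and let $k=g(0^n)$. The lemma gives
$P_k(0^n)>0$. This excludes $0<k\le n$, since for those values $\bt=k$ forces
$\bx_k=1$. For the remaining values, $k=0$ and $k>n$, the term
$\prob(\bl>n\mid\bt=k)$ in \eqref{eq:ratio} is positive, so $P_k$ is positive on
all of $X_{1:n}$. By the lemma again, $g$ is the constant $k$ and $P_k=M$ on
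$X_{1:n}$. This is impossible for $k=0$, where \eqref{eq:ratio} is larger at
$w=0^n$ than at $w=010^{n-2}$. So $g$ is a constant greater than $n$.
\end{proof}

\end{document}
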